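\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\textbf{Benign Overfitting without Loss Ratios:\\ A Short Proof for Neural Network Classifiers\\ Trained by Gradient Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can fit corrupted training labels exactly and still predict almost optimally. Frei, Chatterji and Bartlett proved this for two-layer networks of any width, trained by gradient descent on the logistic loss, with data from a high-dimensional mixture with adversarial label noise. We give a short, self-contained proof of their theorem. It rests on one inequality: each step raises the smallest training margin by a fixed multiple of the largest sigmoid loss. Summing this inequality in two ways gives both the training and the test guarantee, and the inductive `loss ratio bound' of the original proof is not needed. The argument uses neither smoothness of the activation nor log-concavity of the data, and it allows larger step-sizes.
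\end{abstract}

\section{Introduction}

Neural networks often predict well after being trained until they fit every label in a noisy training set \cite{ZBH17}. This behavior, known as benign overfitting, is by now well understood for linear regression \cite{BLLT20} and linear classification \cite{CL21}. Frei, Chatterji and Bartlett \cite{FCB22} established it for a model with nonlinear training dynamics. They train a two-layer network on $n$ samples from two clusters centered at $\pm\mu\in\R^p$, with labels corrupted at rate $\eta$. They show that gradient descent drives the training loss to zero, while the test error is at most $\eta+2\exp(-n\norm{\mu}^4/(Cp))$.

The hard part of their proof is to show that, at every iteration, the sigmoid losses of any two examples are within a constant factor of each other. This takes an induction over time with two cases. It also takes second-order Taylor estimates, a comparison between sigmoid and exponential losses, and a separate proof that the network interpolates after one step. The training guarantee then comes from a descent lemma and a proxy PL inequality. The test guarantee comes from following the expected test margin along the trajectory and applying concentration for strongly log-concave measures.

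In this work we prove the theorem without these ingredients, by following the smallest training margin $u_*$. Let $g(u)=1/(1+e^u)$ be the sigmoid loss, which is the weight that the gradient gives to an example with margin $u$. The example with the smallest margin has the largest weight, so on nearly orthogonal data the other examples cannot push it backwards. A one-line computation turns this into
\[
u_*^{(t+1)}\ \ge\ u_*^{(t)}+b\,g\big(u_*^{(t)}\big)
\]
for a fixed $b>0$. Dividing the increment by $g(u_*^{(t)})$ and summing shows that the training loss after $T$ steps is $O(1/T)$. Summing it directly shows that every example ends with a margin that it could not have reached without a comparable share of the total weight. Every neuron therefore moves by a nearly uniform average of the signed examples. The few noisy examples are outvoted in such an average, and the test error follows from the triangle inequality for the sub-Gaussian norm.

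\subsection{Related Work}

Closest to this paper are the work of Frei, Chatterji and Bartlett \cite{FCB22}, whose theorem we prove, and that of Chatterji and Long \cite{CL21}, who developed the loss ratio bound for linear classifiers on the same kind of data. We keep their starting point, a high-probability event on which the samples are nearly orthogonal. From \cite{FCB22} we also keep the observation that a leaky activation distorts inner products only by factors in $[\gamma^2,1]$, and the device of measuring both signal and norm by a cumulative sigmoid loss. Our contribution is to replace their control of all pairs of examples by a recursion for the smallest margin, which needs no induction hypothesis and yields both halves of the theorem.

Xu and Gu \cite{XG23} extended the result of \cite{FCB22} to non-smooth activations, so the removal of smoothness is not new. They also cover the ReLU, which we do not. Their theorem assumes a log-Sobolev inequality and a width that grows with the sample size (see the comparison in \cite{Has25}). Expanding the neurons in the training data and following the coefficients is the method of Cao et al.\ \cite{CCBG22} and of Kou et al.\ \cite{KCCG23,KCG23}. The last two papers control differences of margins, and hence loss ratios, throughout training. An $O(1/T)$ rate for the training loss on nearly orthogonal data appears in \cite{KCG23}.

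A second line of work studies the limit of training. Frei, Vardi, Bartlett and Srebro \cite{FVBS23} show that, on nearly orthogonal data, KKT points of the margin maximization problem for leaky ReLU networks behave like nearly uniform averages of the examples, and that such averages overfit benignly. We borrow this viewpoint, and Lemma~\ref{lem:balance} is a finite-time analogue of their bounds on the KKT multipliers. Hashimoto \cite{Has25} proves directional convergence of gradient descent for leaky ReLU networks with the exponential loss, and bounds the test error of the limit for mixtures without label noise. Neither paper needs log-concavity. Both use homogeneity of the activation and concern a limiting direction, whereas the theorem of \cite{FCB22} concerns finite times and activations that need not be homogeneous. Karhadkar et al.\ \cite{KGM24} reach lower input dimensions for leaky ReLU networks trained with the hinge loss.

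Finally, two of our tools are standard. The proof of Lemma~\ref{lem:key} is the comparison principle for monotone difference schemes. The potential $u+e^u$ in the proof of Lemma~\ref{lem:train} is the usual way to integrate $\dot u=g(u)$, and is used in a related setting in \cite{MZC24}.

\section{Preliminaries}

Our setting is that of \cite{FCB22}, with the hypotheses that we do not use removed.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and use $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. For a real random variable $X$ and $q\in\{1,2\}$, let $\norm{X}_{\psi_q}=\inf\{s>0:\E\exp(|X/s|^q)\le 2\}$. These are the sub-exponential ($q=1$) and sub-Gaussian ($q=2$) norms.

\subsection{Setting}
Fix $\gamma\in(0,1]$, $\kappa\in(0,1)$ and $\sigma\ge1$. Given $\mu\in\R^p$, a sample $(x,y)\sim\mathsf P$ is produced in three steps.
\begin{enumerate}
\item Draw $z\in\R^p$ with independent mean-zero coordinates of sub-Gaussian norm at most $\sigma$, where $\E\norm z^2\ge\kappa p$.
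\item Draw an independent, uniform clean label $\tilde y\in\{\pm1\}$, and set $x=\tilde y\mu+z$.
\item Draw the observed label $y\in\{\pm1\}$, which may depend on $(x,\tilde y)$ in any way such that $\P(y\ne\tilde y)\le\eta$.
\end{enumerate}
This covers every distribution that has the same $x$-marginal as $(x,\tilde y)$ and is within total variation distance $\eta$ of it, as one sees by coupling the two labels optimally given $x$. The training set comes from $n$ independent copies $(z_i,\tilde y_i,x_i,y_i)$. We write $\mathcal N=\{i:y_i\neq\tilde y_i\}$ for the set of noisy examples.

The network has any width $m\ge1$ and computes
\[
f(x;W)=\sum_{j=1}^m a_j\phi(\ip{w_j}{x}),
\]
where $w_1,\dots,w_m$ are the rows of $W\in\R^{m\times p}$. The weights $a_j\in\{\pm1/\sqrt m\}$ are not trained, and their signs may be random or arbitrary. The activation satisfies
\begin{equation}\label{eq:slope}
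\phi(0)=0\qquad\text{and}\qquad \gamma\le\frac{\phi(s)-\phi(s')}{s-s'}\le1\quad\text{for all }s\ne s'.
\end{equation}
Where $\phi$ is not differentiable, $\phi'$ may be given any value in $[\gamma,1]$.

Let $\ell(u)=\log(1+e^{-u})$, $g(u)=-\ell'(u)=1/(1+e^u)$ and $\hat L(W)=\frac1n\sum_i\ell(y_if(x_i;W))$. The entries of $W^{(0)}$ are independent $\mathsf N(0,\omega^2)$ variables. We denote the margins and sigmoid losses at time $t$ by
\[
u_i^{(t)}=y_if(x_i;W^{(t)}),\qquad g_i^{(t)}=g\big(u_i^{(t)}\big).
\]
Gradient descent on $\hat L$ with step-size $\alpha>0$ is then the iteration
\begin{equation}\label{eq:gd}
w_j^{(t+1)}=w_j^{(t)}+\frac{\alpha a_j}{n}\sum_{k=1}^n g_k^{(t)}\,\phi'\big(\ip{w_j^{(t)}}{x_k}\big)\,y_kx_k .
\end{equation}
For $\delta\in(0,1/2)$ and a large constant $C$, we assume:
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:n} $n\ge C\log(1/\delta)$.
\item\label{a:p} $p\ge C\max\{n\norm\mu^2,\ n^2\log(n/\delta)\}$.
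\item\label{a:mu} $\norm\mu^2\ge C\log(n/\delta)$.
\item\label{a:eta} $\eta\le1/C$.
\item\label{a:alpha} $\alpha\le n/(Cp)$.
\item\label{a:init} $\omega\sqrt{mp}\le\alpha$.
\end{enumerate}

\section{Main Result}

The theorem says that gradient descent fits every training label, including the noisy ones, and that its test error is close to $\eta$ when $n\norm\mu^4\gg p$.

\begin{theorem}\label{thm:main}
Let $C$ be sufficiently large in terms of $\gamma$, $\kappa$ and $\sigma$, and assume \ref{a:n}--\ref{a:init}. With probability at least $1-\delta$ over the training set and $W^{(0)}$, the following hold for all $T\ge1$.
\begin{enumerate}
\item Every training example has loss $\ell(y_if(x_i;W^{(T)}))\le Cn/(\alpha pT)$. In particular, if $0<\varepsilon<1/(2n)$ and $T\ge C\hat L(W^{(0)})/(\norm\mu^2\alpha\varepsilon^2)$, then $W^{(T)}$ makes no training errors and $\hat L(W^{(T)})\le\varepsilon$.
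\item For a fresh sample,
\[
\P_{(x,y)\sim\mathsf P}\big[y\ne\sgn(f(x;W^{(T)}))\big]\le\eta+2\exp\left(-\frac{n\norm\mu^4}{Cp}\right).
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 3.1]{FCB22}. The $\gamma$-leaky, $H$-smooth activations of that paper satisfy \eqref{eq:slope} by the mean value theorem. Its cluster distributions are those above with $\sigma=1$ that are also strongly log-concave. (We carry $\sigma$ so that the normalization of the sub-Gaussian norm does not matter.) Its step-size condition $\alpha\le(C\max\{1,H/\sqrt m\}p^2)^{-1}$ implies \ref{a:alpha}, and the other five assumptions are the same.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We prove the key inequality, Lemma~\ref{lem:key}, in this section, and the other lemmas in Appendix~\ref{app}. Set
\[
\tau:=\E\norm z^2\in[\kappa p,\sigma^2p],\qquad \beta:=\frac{\alpha\tau}{n},\qquad\theta:=\frac{\gamma^3}{32}.
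\]
Here $\beta$ is the effective step-size for the margins, and $\theta$ is our tolerance for all error terms. Since $\log(n/\delta)\ge\log2$, Assumptions \ref{a:alpha}, \ref{a:p} and \ref{a:mu} give, for large $C$,
\begin{equation}\label{eq:params}
\beta\le1,\qquad\sqrt\tau\ge\frac{3n}{\theta},\qquad\norm\mu\ge\frac{6}{\gamma\theta}.
\end{equation}

We begin with routine concentration estimates, of the kind used in \cite{CL21,FCB22}.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[label=\textup{(E.\arabic*)}]
\item\label{e:gram} $\sum_{k=1}^n\big|\ip{x_i}{x_k}-\tau\ind\{i=k\}\big|\le\theta\tau$ for every $i\in[n]$.
\item\label{e:mu} $|\ip{z_i}{\mu}|\le\norm\mu^2/2$ for every $i\in[n]$.
\item\label{e:noise} $|\mathcal N|\le\theta n$.
\item\label{e:init} $\norm{W^{(0)}}_F\le2\alpha$.
\end{enumerate}
\end{lemma}

\begin{definition}
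Following \cite{FCB22}, we call the event in Lemma~\ref{lem:good} a \emph{good run}.
\end{definition}

On a good run the analysis of training is deterministic. Since $g$ is decreasing, the smallest margin and the largest sigmoid loss belong to the same example. We write
\[
u_*^{(t)}:=\min_i u_i^{(t)},\qquad g_*^{(t)}:=g\big(u_*^{(t)}\big)=\max_i g_i^{(t)}.
\]
The next lemma says that each margin starts near zero and is driven by its own sigmoid loss, up to an error that is small compared with the largest one.

\begin{lemma}\label{lem:step}
On a good run, for all $i\in[n]$ and $t\ge0$, we have $|u_i^{(0)}|\le\theta\beta\le1/2$ and
\begin{equation}\label{eq:step}
\beta\big(\gamma^2g_i^{(t)}-\theta g_*^{(t)}\big)\ \le\ u_i^{(t+1)}-u_i^{(t)}\ \le\ \beta\big(g_i^{(t)}+\theta g_*^{(t)}\big).
\end{equation}
\end{lemma}

To deduce from \eqref{eq:step} that every margin increases, one would have to bound $g_*^{(t)}/g_i^{(t)}$, which is the loss ratio bound. No such bound is needed to see that the \emph{smallest} margin increases.

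\begin{lemma}\label{lem:key}
On a good run, for all $t\ge0$,
\begin{equation}\label{eq:key}
u_*^{(t+1)}\ \ge\ u_*^{(t)}+\frac{\beta\gamma^2}{2}\,g_*^{(t)} .
\end{equation}
\end{lemma}
\begin{proof}
The function $h(u)=u+\beta\gamma^2g(u)$ is increasing, because $|g'|\le1/4$ and $\beta\gamma^2\le1$. So by \eqref{eq:step}, for every $i$,
\[
u_i^{(t+1)}\ \ge\ h\big(u_i^{(t)}\big)-\beta\theta g_*^{(t)}\ \ge\ h\big(u_*^{(t)}\big)-\beta\theta g_*^{(t)}\ =\ u_*^{(t)}+\beta(\gamma^2-\theta)g_*^{(t)}.
\]
Take the minimum over $i$ and use $\theta\le\gamma^2/2$.
\end{proof}

We now sum \eqref{eq:key} over time in two ways. First, the convex function $u+e^u$ has derivative $1/g(u)$, so its value at $u_*^{(t)}$ grows by at least $\beta\gamma^2/2$ per step. This controls the training loss.

\begin{lemma}\label{lem:train}
On a good run, $\ell(u_i^{(T)})\le4/(\beta\gamma^2T)$ for all $i\in[n]$ and $T\ge1$.
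\end{lemma}

Second, we sum \eqref{eq:key} as it stands and compare the result with the sum of the upper bounds in \eqref{eq:step}. This shows that all examples receive comparable total weight.

\begin{lemma}\label{lem:balance}
On a good run, for every $T\ge1$, the sum $S:=\sum_{t=0}^{T-1}g_*^{(t)}$ is at least $1/3$, and
\[
\frac{\gamma^2}{4}S\ \le\ \sum_{t=0}^{T-1}g_i^{(t)}\ \le\ S\qquad\text{for every }i\in[n].
\]
\end{lemma}

By \eqref{eq:gd} and Lemma~\ref{lem:balance}, neuron $j$ has moved by $\alpha a_jv_j$, where $v_j$ is an average of the vectors $y_ix_i$ with coefficients of order $S$. Most labels are clean, so $\ip{v_j}{\mu}\gtrsim S\norm\mu^2$. The samples are nearly orthogonal, so $\norm{v_j}\lesssim S\sqrt{p/n}$. Because this holds for each neuron, the nonlinearity costs only a factor $\gamma$ at a test point.

\begin{lemma}\label{lem:test}
There is $c_0>0$, depending only on $\gamma$ and $\sigma$, such that on a good run, for all $T\ge1$, a fresh clean sample $(x,\tilde y)$ satisfies
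\[
\P\big[\tilde yf(x;W^{(T)})\le0\big]\le2\exp\big(-c_0\,n\norm\mu^4/p\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good} it suffices to consider a good run. We may assume $C\ge\max\{4/(\gamma^2\kappa),1/c_0\}$.

Since $\beta\ge\alpha\kappa p/n$, Lemma~\ref{lem:train} bounds the loss of each example by $Cn/(\alpha pT)$. Now let $T\ge C\hat L(W^{(0)})/(\norm\mu^2\alpha\varepsilon^2)$. Lemma~\ref{lem:step} gives $\hat L(W^{(0)})\ge\ell(1/2)\ge1/3$, so by \ref{a:p},
\[
\frac{Cn}{\alpha pT}\le\frac{3n\norm\mu^2\varepsilon^2}{p}\le\frac{3\varepsilon^2}{C}\le\varepsilon .
\]
Thus each example has loss at most $\varepsilon$. As $\varepsilon<1/2<\ell(0)$, each margin is positive.

A test point can be misclassified only if $y\ne\tilde y$ or $\tilde yf(x;W^{(T)})\le0$. The first event has probability at most $\eta$, and Lemma~\ref{lem:test} bounds the probability of the second.
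\end{proof}

\section{Discussion}

Both halves of the theorem of \cite{FCB22} come from the growth of the smallest margin. Generalization requires only that the examples have comparable influence in total, and this follows by telescoping. It is not necessary to compare them at each iteration. The network enters only through the slope condition \eqref{eq:slope}, so the proof is no longer than it would be for a linear classifier.

The argument shares two restrictions with the original. It needs $\gamma>0$, so that an example can raise its own margin whichever neurons it activates. It also needs a diagonally dominant Gram matrix, which is the source of the condition $p\gtrsim n^2\log(n/\delta)$. It would be interesting to find an equally short proof when the Gram matrix is only known to be close to $\tau I$ in spectral norm.

\appendix
\section{Omitted Proofs from Section~\ref{sec:proof}}\label{app}

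Section~\ref{app:conc} states the textbook inequalities that we use and proves Lemma~\ref{lem:good}. The remaining sections prove the other lemmas in order, and assume a good run.

\subsection{Concentration Inequalities}\label{app:conc}

The following facts are in \cite[Chapter 2]{Ver18}. In them, $K$ and $c_1$ are positive absolute constants and $r\ge0$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:tail} The functional $\norm\cdot_{\psi_2}$ is a norm, and $\norm X_{\psi_2}\le B$ implies $\P(|X|\ge r)\le2\exp(-r^2/B^2)$.
\item\label{f:linear} If $z$ has independent mean-zero coordinates of sub-Gaussian norm at most $\sigma$, then $\norm{\ip wz}_{\psi_2}\le K\sigma\norm w$ for each fixed $w$.
\item\label{f:bern} (Bernstein.) We have $\norm{XY}_{\psi_1}\le\norm X_{\psi_2}\norm Y_{\psi_2}$. A sum $V$ of $p$ independent variables of sub-exponential norm at most $B$ satisfies $\P(|V-\E V|\ge r)\le2\exp(-c_1\min\{r^2/(pB^2),\,r/B\})$.
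\item\label{f:hoef} (Hoeffding.) A sum $V$ of $n$ independent $\{0,1\}$-valued variables satisfies $\P(V-\E V\ge r)\le\exp(-2r^2/n)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Below, $c>0$ is a small enough constant depending only on $\gamma$, $\kappa$ and $\sigma$.

By \ref{f:tail}, \ref{f:linear} and \ref{a:mu}, event \ref{e:mu} fails with probability at most $2n\exp(-c\norm\mu^2)\le2n(\delta/n)^{cC}$.

For \ref{e:gram}, let $r=\theta\kappa p/(2n)\le p$. For all $i,k$, including $i=k$, the variable $\ip{z_i}{z_k}$ has mean $\tau\ind\{i=k\}$ and is a sum of $p$ independent terms of sub-exponential norm at most $\sigma^2$. By \ref{f:bern} and \ref{a:p}, all of these variables are within $r$ of their means, except with probability at most $2n^2\exp(-cp/n^2)\le2n^2(\delta/n)^{cC}$. On \ref{e:mu}, for large $C$, we also have
\[
|\ip{x_i}{x_k}-\ip{z_i}{z_k}|\le2\norm\mu^2\le\frac{2p}{Cn}\le r .
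\]
Together these bound the sum in \ref{e:gram} by $2nr\le\theta\tau$.

By \ref{a:eta} we may assume $\eta\le\theta/2$. Then by \ref{f:hoef} and \ref{a:n}, event \ref{e:noise} fails with probability at most $\exp(-\theta^2n/2)\le\delta^{cC}$.

Finally, $\norm{W^{(0)}}_F^2=\omega^2Q$, where $Q$ is chi-squared with $mp$ degrees of freedom. By \ref{a:init} and \ref{a:p}, event \ref{e:init} fails with probability at most
\[
\P(Q>4mp)\le e^{-mp}\,\E e^{Q/4}=(\sqrt2/e)^{mp}\le\delta^{cC}.
\]
Once $cC\ge4$, the four bounds add up to at most $6\delta^4\le\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

By Cauchy--Schwarz and \ref{e:init},
\begin{equation}\label{eq:init}
\sum_{j=1}^m|a_j|\,\norm{w_j^{(0)}}\le\norm{W^{(0)}}_F\le2\alpha .
\end{equation}
We have $|\phi(s)|\le|s|$ by \eqref{eq:slope} and $\norm{x_i}^2\le2\tau$ by \ref{e:gram}. With \eqref{eq:params}, this gives
\[
|u_i^{(0)}|\le2\alpha\sqrt{2\tau}\le\frac{3n\beta}{\sqrt\tau}\le\theta\beta\le\frac12 .
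\]

Now fix $t$. By \eqref{eq:slope} there are $d_{ij}\in[\gamma,1]$ such that
\[
\phi\big(\ip{w_j^{(t+1)}}{x_i}\big)-\phi\big(\ip{w_j^{(t)}}{x_i}\big)=d_{ij}\,\ip{w_j^{(t+1)}-w_j^{(t)}}{x_i}.
\]
Multiply by $y_ia_j$, sum over $j$ and substitute \eqref{eq:gd}. This gives the exact identity
\[
u_i^{(t+1)}-u_i^{(t)}=\frac\alpha n\sum_{k=1}^n\xi_{ik}\,g_k^{(t)}y_iy_k\ip{x_i}{x_k},\qquad
\xi_{ik}:=\frac1m\sum_{j=1}^m d_{ij}\,\phi'\big(\ip{w_j^{(t)}}{x_k}\big)\in[\gamma^2,1].
\]
Replacing each $\ip{x_i}{x_k}$ by $\tau\ind\{i=k\}$ turns the right-hand side into $\beta\xi_{ii}g_i^{(t)}$. By \ref{e:gram}, this changes its value by at most $(\alpha/n)g_*^{(t)}\theta\tau=\beta\theta g_*^{(t)}$, which proves \eqref{eq:step}.\qed

\subsection{Proof of Lemma~\ref{lem:train}}

Let $F(u)=u+e^u$, which is convex with $F'=1/g$. By \eqref{eq:key},
\[
F\big(u_*^{(t+1)}\big)-F\big(u_*^{(t)}\big)\ \ge\ \frac{u_*^{(t+1)}-u_*^{(t)}}{g_*^{(t)}}\ \ge\ \frac{\beta\gamma^2}{2}.
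\]
Since $F(u_*^{(0)})\ge F(-1/2)>0$ and $F(u)\le2e^u$, summing over $t<T$ gives $2\exp(u_*^{(T)})\ge\beta\gamma^2T/2$. Hence $\ell(u_i^{(T)})\le\exp(-u_*^{(T)})\le4/(\beta\gamma^2T)$.\qed

\subsection{Proof of Lemma~\ref{lem:balance}}

Lemma~\ref{lem:step} gives $S\ge g_*^{(0)}\ge g(1/2)\ge1/3$. Let $s_i=\sum_{t<T}g_i^{(t)}$, so that $s_i\le S$ by definition. Sum \eqref{eq:key} and the upper bound in \eqref{eq:step} over $t<T$. As all initial margins lie in $[-\theta\beta,\theta\beta]$, we get
\[
-\theta\beta+\frac{\beta\gamma^2}{2}S\ \le\ u_*^{(T)}\ \le\ u_i^{(T)}\ \le\ \theta\beta+\beta(s_i+\theta S).
\]
Dividing by $\beta$ and using $2\theta\le6\theta S$ gives $s_i\ge(\gamma^2/2-7\theta)S\ge\gamma^2S/4$.\qed

\subsection{Proof of Lemma~\ref{lem:test}}

\paragraph{The neurons.}
Summing \eqref{eq:gd} gives $w_j^{(T)}=w_j^{(0)}+\alpha a_jv_j$, where
\[
v_j:=\frac1n\sum_{i=1}^n\rho_{ij}\,y_ix_i,\qquad\rho_{ij}:=\sum_{t<T}g_i^{(t)}\phi'\big(\ip{w_j^{(t)}}{x_i}\big).
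\]
By Lemma~\ref{lem:balance}, $8\theta S=\gamma^3S/4\le\rho_{ij}\le S$. By \ref{e:mu}, the inner product $\ip{y_ix_i}{\mu}$ is at least $\norm\mu^2/2$ for $i\notin\mathcal N$, and at least $-3\norm\mu^2/2$ for $i\in\mathcal N$. So \ref{e:noise} gives
\begin{equation}\label{eq:signal}
\ip{v_j}{\mu}\ \ge\ \Big(4\theta(1-\theta)-\tfrac32\theta\Big)S\norm\mu^2\ \ge\ 2\theta S\norm\mu^2\qquad\text{for every }j.
\end{equation}
By \ref{e:gram}, $\norm{v_j}^2\le(S/n)^2\sum_{i,k}|\ip{x_i}{x_k}|\le2S^2\tau/n$. With \eqref{eq:init}, this gives
\begin{equation}\label{eq:norm}
\sum_{j=1}^m|a_j|\,\norm{w_j^{(T)}}\ \le\ 2\alpha+\alpha S\sqrt{2\tau/n}\ \le\ 2\alpha S\sqrt{\tau/n},
\end{equation}
where the last step uses $S\ge1/3$ and the bound $\sqrt{\tau/n}\ge96$ from \eqref{eq:params}.

\paragraph{The test point.}
Let $x=\tilde y\mu+z$ be a fresh sample, and set $Z:=\sum_j|a_j|\,|\ip{w_j^{(T)}}{z}|$. By \eqref{eq:slope}, $\phi(\ip{w_j^{(T)}}{x})=d_j\ip{w_j^{(T)}}{x}$ for some $d_j\in[\gamma,1]$ depending on $x$. For every value of $(\tilde y,z)$ we therefore have
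\begin{align*}
\tilde yf(x;W^{(T)})
&=\frac\alpha m\sum_j d_j\ip{v_j}{\mu}+\sum_j d_ja_j\ip{w_j^{(0)}}{\mu}+\tilde y\sum_j d_ja_j\ip{w_j^{(T)}}{z}\\
&\overset{(i)}\ge 2\alpha\gamma\theta S\norm\mu^2-2\alpha\norm\mu-Z\\
&\overset{(ii)}\ge \alpha\gamma\theta S\norm\mu^2-Z .
\end{align*}
Here $(i)$ follows from \eqref{eq:signal} and \eqref{eq:init}, and $(ii)$ from $S\ge1/3$ and $\norm\mu\ge6/(\gamma\theta)$.

Conditionally on the training run, the vectors $w_j^{(T)}$ are fixed. The triangle inequality for $\norm\cdot_{\psi_2}$, together with \ref{f:linear} and \eqref{eq:norm}, gives $\norm Z_{\psi_2}\le2K\sigma\alpha S\sqrt{\tau/n}$. By \ref{f:tail} and $\tau\le\sigma^2p$,
\[
\P\big[\tilde yf(x;W^{(T)})\le0\big]\ \le\ \P\big[Z\ge\alpha\gamma\theta S\norm\mu^2\big]\ \le\ 2\exp\left(-\frac{\gamma^2\theta^2}{4K^2\sigma^4}\cdot\frac{n\norm\mu^4}{p}\right).
\]
This is the claim, with $c_0=\gamma^2\theta^2/(4K^2\sigma^4)$.\qed

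\end{document}
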